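\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{Turnpikes for a class of mean field type FBSDEs and long time behaviour of related master equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the large horizon behaviour of the mean field type FBSDEs of Hua and Luo. They have a scalar forward component and an $n$-dimensional backward component, and componentwise sign conditions make them uniquely solvable on every horizon. We assume that the coefficients are deterministic and time independent, that the drifts and the terminal function are $C^1$, that the coupling is irreducible, and that the means stay bounded as the horizon grows. The initial values then split into at most countably many open intervals and a closed set on which the mean tends to a rest point. Each interval has one turnpike, whose limit dynamics embeds in a Lipschitz flow on $\R^n$. A turnpike that does not converge is approached exponentially fast. We identify the limit set of the solution of the master equation with the joint limit set of the turnpikes, which gives convergence for $n=1$. Conversely, every bounded trajectory of a $C^1$ vector field on $\R^n$ occurs as a turnpike. Unique solvability is therefore compatible with periodic behaviour for $n=2$ and with chaos for $n\ge3$.
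\end{abstract}

\noindent\textbf{MSC-classification}: 60H30, 49N80, 37C65.

\section{Introduction}

Mean field type FBSDEs describe the optimality conditions of mean field games and mean field control problems, and their decoupling fields solve master equations (see \cite{CD}). Solvability on long horizons requires structure. Building on the decoupling field method of Ma et al.\ \cite{MWZZ}, Hua and Luo \cite{HL} found componentwise sign conditions which give global well-posedness for a class of such equations and for their master equations. With time independent coefficients, their system reads
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dX_t&=\big[b_1X_t+b_2\cdot Y_t+b_0(\E X_t,\E Y_t)\big]dt+\sigma(X_t,Y_t,\E X_t,\E Y_t)\,dW_t,\\
dY_t&=-\big[f_1X_t+f_2Y_t+f_0(\E X_t,\E Y_t)\big]dt+Z_t\,dW_t,\\
X_0&=\nu,\qquad Y_T=h_1X_T+h_2(\E X_T),
\end{aligned}\right.
\end{equation}
where $X$ is scalar and $Y$ takes values in $\R^n$. We ask what the unique solution does as $T\to\infty$.

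Under suitably strong forms of the usual monotonicity conditions, a solution spends most of its time near a stationary state, called the turnpike. See Cardaliaguet and Porretta \cite{CP} and Cardaliaguet et al.\ \cite{CMY} for Lasry--Lions monotonicity, and Cirant and M\'esz\'aros \cite{CM} and Cohen and Zitridis \cite{CZ} for displacement monotonicity. Mildly non-monotone and weakly interacting games are treated in \cite{CiP,CCDE}. Beyond these regimes there are local turnpike theorems \cite{CDB,GKM} and examples of oscillating solutions \cite{Ci}. Cirant and De Bernardi \cite{CDB} point to global behaviour in the presence of several stationary states as a difficult question. These works allow much more general interactions than \eqref{fbsde}, but their hypotheses do not cover the sign conditions of \cite{HL}.

In this paper we give a global description for \eqref{fbsde}. To the assumptions of \cite{HL} we add irreducibility and a bound on the means that is uniform in $T$. We assume neither smallness, nor hyperbolicity, nor uniqueness of the stationary state. Theorem \ref{main} produces at most countably many open intervals of initial values, which we call basins. All solutions starting in one basin have means that follow a single trajectory $a(T-t)$, anchored at the terminal time. If $a$ does not converge, it is approached at an exponential rate. Theorem \ref{master} shows that these trajectories determine the whole limit set of the solution of the master equation. For $n=1$ this set is a point, however many stationary states there are. In the other direction, Theorem \ref{real} shows that bounded trajectories of $C^1$ vector fields on $\R^n$ can be prescribed independently in the different basins, subject to uniform bounds. The limit set can thus be an infinite dimensional torus for $n=2$, and a turnpike can run on the Lorenz attractor for $n=3$.

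Our starting point is that, in reversed time, the means solve a cooperative system and the terminal condition is a totally ordered curve. We borrow several ideas from the theory of such systems. The order properties of limit sets and their projection to one dimension less are due to Hirsch \cite{H1,H2}. The fact that only countably many points of an ordered curve have unstable asymptotic behaviour goes back to Hirsch \cite{H2} and Tak\'a\v{c} \cite{Ta}. The realization result adapts a construction of Smale \cite{Sm}. For an initial value problem these unstable trajectories are negligible. What we add is that the forward-backward problem selects them, together with the estimates uniform in $T$ and the description of the decoupling field.

Section 2 fixes notations and recalls the facts that we use. Section 3 contains the turnpike theorem, special cases and examples. The realization result is proved in Section 4, and Section 5 treats the master equation and the processes $(X,Y,Z)$.

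\section{Notations}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. On a bounded time interval, $\mathbb S^2$ is the space of continuous adapted processes with square integrable supremum, and $\mathbb H^2$ is the space of square integrable predictable processes.

Points of $\R^{1+n}$ are written $z=(\nu,y)$, and their coordinates are numbered $0,\dots,n$. We use the maximum norm $|\cdot|$ and the induced matrix norm $\|\cdot\|$, except that the values of $\sigma$ and $Z$ carry the Euclidean norm. The vector of ones is $\one$, and
\[
\pi(\nu,y):=y-\nu\one\in\R^n .
\]
We write $z\le z'$ for the componentwise order, $z<z'$ if also $z\ne z'$, and $z\ll z'$ if all the inequalities are strict. Two points are \emph{comparable} if $z\le z'$ or $z'\le z$. A vector $v$ is \emph{signed} if $v\gg0$ or $v\ll0$. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. It is \emph{irreducible} if the directed graph of its nonzero off-diagonal entries is strongly connected. The positive constants $C,c$ may change from line to line and never depend on $T$.

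Let $G$ be a $C^1$ vector field on $\R^{1+n}$ such that $DG$ is bounded and is everywhere Metzler and irreducible. Let $\psi$ be its flow and $\omega(z)$ the omega limit set of $z$. A \emph{rest point} is a zero of $G$. We use the following results (see \cite{H1,H2} and \cite[Chapters 1, 3 and 4]{Smith}). In (M2)--(M4) the forward trajectories are assumed bounded.
\begin{itemize}
\item[(M1)] If $z<z'$ and $\tau>0$, then $\psi_\tau z\ll\psi_\tau z'$.
\item[(M2)] No two distinct points of $\omega(z)$ are comparable.
\item[(M3)] If $z<z'$, then either $\zeta\ll\zeta'$ for all $\zeta\in\omega(z)$ and $\zeta'\in\omega(z')$, or $\omega(z)=\omega(z')$.
\item[(M4)] If $n=1$, then $\omega(z)$ is a point. If $n=2$, then $\omega(z)$ contains a rest point or is a periodic orbit.
\end{itemize}

For a closed ball $Q$, let $\mathcal M_Q$ be the convex hull of $DG(Q)$. It is a compact convex set of irreducible Metzler matrices. The difference of two trajectories in $Q$ solves $\dot u=M(\tau)u$, where $M(\tau)\in\mathcal M_Q$ is the average of $DG$ over the segment joining them. The velocity $G(\psi_\tau z)$ solves the same equation with $M(\tau)=DG(\psi_\tau z)$. A solution of such an equation that is signed at some time remains so. In particular,
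\begin{equation}\label{vel}
\text{a bounded trajectory whose velocity is signed at some time converges.}
\end{equation}

\section{Turnpikes for a class of mean field type FBSDEs}

Let $b_1\in\R$, $b_2,f_1,h_1\in\R^n$ and $f_2\in\R^{n\times n}$. We put
\begin{gather*}
B(\nu,y)=b_1\nu+b_2\cdot y+b_0(\nu,y),\qquad F(\nu,y)=f_1\nu+f_2y+f_0(\nu,y),\\
H(\nu)=h_1\nu+h_2(\nu),\qquad G=(-B,F),\qquad A=\begin{pmatrix}-b_1&-b_2^{\top}\\ f_1&f_2\end{pmatrix},
\end{gather*}
and make the following assumptions.
\begin{itemize}
\item[\textbf{(H1)}] The coefficients are deterministic. The functions $b_0,f_0,h_2$ are $C^1$ with bounded derivatives, and $\sigma$ is Lipschitz.
\item[\textbf{(H2)}] The matrix $f_2$ is Metzler, and $\epsilon f_1\ge0$, $\epsilon h_1\ge0$, $\epsilon b_2\le0$ for some $\epsilon\in\{1,-1\}$.
\item[\textbf{(H3)}] $DG$ is everywhere Metzler, and $H'\ge0$.
\end{itemize}
These are assumptions (A1)--(A4) of \cite{HL} for time independent coefficients. The second alternative of their (A3) reduces to (H3) on replacing $(Y,Z)$ by $(-Y,-Z)$. By \cite[Theorems 3.2 and 5.1]{HL}, for every $T$ and $\nu$ the system \eqref{fbsde} has a unique solution in $\mathbb S^2\times\mathbb S^2\times\mathbb H^2$. With $m_t=m^{T,\nu}_t:=(\E X_t,\E Y_t)$ and $\xi_t:=X_t-\E X_t$, it satisfies
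\begin{equation}\label{rep}
(X_t,Y_t)=m_t+(1,P(T-t))\,\xi_t,\qquad Z_t=P(T-t)\,\sigma(X_t,Y_t,m_t),
\end{equation}
where $\dot P=f_1+f_2P+(b_1+b_2\cdot P)P$ and $P(0)=h_1$. We add two assumptions.
\begin{itemize}
\item[\textbf{(H4)}] The matrix $A$ and all the matrices $DG(z)$ are irreducible.
\item[\textbf{(H5)}] For every $\nu\in\R$, $\ \sup\{|m^{T,\nu}_t|:0\le t\le T<\infty\}<\infty$.
\end{itemize}

\begin{remark}
Any bound, uniform in $T$, on the distance from $m^{T,\nu}$ to a bounded trajectory implies the bound in (H5). Lemma \ref{crit} gives a sufficient condition on the coefficients. The irreducibility of $A$ is used only for the convergence of $P$ in Section 5.
\end{remark}

Let $\psi$ be the flow of $G$. Put $z_\tau(s)=\psi_\tau(s,H(s))$, and let $x_\tau(s)$ be its coordinate $0$. If $L=\sup\|DG\|$, then $D\psi_\tau\ge e^{-L\tau}I$ entrywise for $\tau\ge0$. Hence $x_\tau'\ge e^{-L\tau}$, and $x_\tau$ is an increasing diffeomorphism of $\R$. We denote its inverse by $s_\tau$ and define $V$ by
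\[
z_\tau(s_\tau(\nu))=(\nu,V(\tau,\nu)).
\]
Taking expectations in \eqref{fbsde} gives $\dot m=-G(m)$, with $m_T$ on the graph of $H$. Therefore
\begin{equation}\label{mean}
m^{T,\nu}_t=z_{T-t}(s_T(\nu))=\psi_{-t}(\nu,V(T,\nu)).
\end{equation}
Let $x^-(s)$ and $x^+(s)$ be the lower and upper limits of $x_\tau(s)$ as $\tau\to\infty$. They are nondecreasing in $s$, with values in $[-\infty,\infty]$. Set
\[
\alpha(s)=\sup_{r<s}x^+(r),\qquad \beta(s)=\inf_{r>s}x^-(r).
\]
If $\alpha(s)<\beta(s)$, we call the interval $(\alpha(s),\beta(s))$ a \emph{basin}, and the trajectory $\tau\mapsto z_\tau(s)$, $\tau\ge0$, its \emph{turnpike}. Our first result is the following.

\begin{theorem}\label{main}
Under (H1)--(H5), the basins form an at most countable, possibly empty, family $(I_j)$ of disjoint open intervals. Their turnpikes $a_j$ are bounded. Let $K_j$ be the omega limit set of $a_j$, and let $S=\R\setminus\bigcup_jI_j$.
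\begin{itemize}
\item[(i)] For every compact interval $J\subset I_j$ there is a bounded nonincreasing function $\rho$, tending to $0$ at infinity, such that
\begin{equation}\label{turn}
|m^{T,\nu}_t-a_j(T-t)|\le\rho(t),\qquad \nu\in J,\quad 0\le t\le T<\infty .
\end{equation}
\item[(ii)] If $K_j$ is not a single point, one can take $\rho(t)=Ce^{-ct}$.
\item[(iii)] The map $\pi$ is bi-Lipschitz on $K_j$. It conjugates the flow on $K_j$ to the flow of a Lipschitz vector field of $\R^n$ on a compact invariant set.
\item[(iv)] For $\nu\in S$ there is a rest point $e(\nu)$ such that $m^{T,\nu}_t\to e(\nu)$ as $T\to\infty$, locally uniformly in $t$. If $\nu$ is not an end point of a basin, then $m^{T,\nu}_t\to e(\nu)$ whenever $T-t\to\infty$.
\end{itemize}
\end{theorem}

We need two lemmas. The first is a form of the classical exponential separation for positive matrices (see Birkhoff \cite{Bi}), written so as to compare solutions of two different equations.

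\begin{lemma}\label{sep}
For every closed ball $Q$ there are $C_0\ge1$ and $\gamma>0$ with the following properties. Let $M,N:[\tau_0,\tau_1]\to\mathcal M_Q$ be continuous, let $\dot u=Mu$ and $\dot v=Nv$ with $u(\tau_0)>0$, and put $\Delta=\int_{\tau_0}^{\tau_1}\|M-N\|\,d\tau$.
\begin{itemize}
\item[(a)] If $\tau_1-\tau_0\ge1$, then $|u(\tau_1)|\le C_0\min_iu_i(\tau_1)$.
\item[(b)] $|v(\tau_1)|\,|u(\tau_0)|\le C_0e^{C_0\Delta}\,|v(\tau_0)|\,|u(\tau_1)|$.
\item[(c)] If $v(\tau_1)$ is not signed, the right side of (b) may be multiplied by $e^{-\gamma(\tau_1-\tau_0)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $M+LI$ is nonnegative, the propagator of $M$ over an interval of length $1/n$ is entrywise at least $e^{-L/n}(I+(\bar M+LI)/n)$, where $\bar M\in\mathcal M_Q$ is the time average. By irreducibility, such a matrix strictly enlarges the support of a vector $u>0$, unless the support is already full. A product of $n$ of them therefore has positive entries. By compactness there is $\vartheta\in(0,1)$, depending only on $Q$, such that every propagator $\Psi$ over a unit interval has entries at least $\vartheta e^L$. As $\|\Psi\|\le e^L$,
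\begin{equation}\label{harn}
\vartheta e^L|u|\one\le\Psi u\le e^L|u|\one\qquad\text{for }u\ge0 .
\end{equation}
This proves (a).

Over a time at most $1$, the norm of a solution changes by a factor at most $e^L$. So for (b) and (c) we may assume that $\tau_1-\tau_0=k$ is a positive integer. Let $\Psi_j$ and $\Phi_j$ be the propagators of $M$ and $N$ over the $j$-th unit interval, and let $\Delta_j$ be the corresponding part of $\Delta$. Variation of constants gives $\|\Phi_j-\Psi_j\|\le e^L\Delta_j$, so $\Phi_j\le(1+\Delta_j/\vartheta)\Psi_j$ entrywise. Put $p^0=\one$ and $p^j=\Phi_jp^{j-1}$. By \eqref{harn} we have $\Psi_1\one\le\Psi_1u(\tau_0)/(\vartheta|u(\tau_0)|)$, whence
\begin{equation}\label{pk}
|p^k|\le\vartheta^{-1}e^{\Delta/\vartheta}\,|u(\tau_1)|/|u(\tau_0)| .
\end{equation}

Define $q^j_i=v_i(\tau_0+j)/p^j_i$. Then $q^j$ is obtained from $q^{j-1}$ by applying the stochastic matrix with entries $(\Phi_j)_{il}\,p^{j-1}_l/p^j_i$. By \eqref{harn} these entries are at least $\vartheta^2$. Thus $|q^k|\le|v(\tau_0)|$, and each step multiplies $\max_iq_i-\min_iq_i$ by at most $e^{-\gamma}:=1-\vartheta^2$. If $v(\tau_1)$ is not signed, then $\min_iq^k_i\le0\le\max_iq^k_i$, so $|q^k|\le2e^{-\gamma k}|v(\tau_0)|$. Now (b) and (c) follow from $|v(\tau_1)|\le|q^k||p^k|$ and \eqref{pk}.
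\end{proof}

We write $\omega(s)$ for the omega limit set of $z_\cdot(s)$. Part (c) of the next lemma uses a known sharpening of (M3) for smooth systems (compare \cite{ST}), whose short proof we include.

\begin{lemma}\label{order}
Assume (H1)--(H5), and let $J$ be a compact interval.
\begin{itemize}
\item[(a)] There is $R_J$ such that $|z_\tau(s)|\le R_J$ whenever $0\le\tau\le T$ and $x_T(s)\in J$.
\item[(b)] The functions $V(\tau,\cdot)$, $\tau\ge1$, are uniformly bounded and uniformly Lipschitz on $J$.
\item[(c)] If $r<s$, then $x^+(r)\le x^-(s)$. If both trajectories are bounded, then $\zeta\le\zeta'$ for all $\zeta\in\omega(r)$ and $\zeta'\in\omega(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $x_T(s)\in J$, then by (M1) the point $z_\tau(s)$ lies between $z_\tau(s_T(\min J))$ and $z_\tau(s_T(\max J))$. So (a) follows from (H5) and \eqref{mean}. For $\nu<\nu'$ in $J$, apply Lemma \ref{sep}(a) on $[0,\tau]$ to $z_\cdot(s_\tau(\nu'))-z_\cdot(s_\tau(\nu))$. At time $\tau$ its coordinate $0$ equals $\nu'-\nu$, and (b) follows.

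By (a), along an unbounded trajectory $x_\tau$ tends to $+\infty$ or to $-\infty$. Since $x_\tau(r)<x_\tau(s)$, claim (c) is clear if one of the two trajectories is unbounded. It is also clear in the first case of (M3). Suppose that $\omega(r)=\omega(s)$. It suffices to show that $z_\tau(r)$ converges.

By (M2), $u(\tau)=z_\tau(s)-z_\tau(r)$ tends to $0$. Let $v(\tau)=G(z_\tau(r))$. By \eqref{vel} we may assume that $v$ is never signed. The matrices in the equations for $u$ and $v$ differ by $o(1)$ as $\tau\to\infty$. Lemma \ref{sep}(c) gives $|v(\tau)|\le Ce^{-\gamma\tau+o(\tau)}$. Thus the velocity is integrable, and $z_\tau(r)$ converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $s<r<s'$, then $\beta(s)\le x^-(r)\le x^+(r)\le\alpha(s')$. Hence the basins are disjoint, and there are at most countably many. In Steps 1--4 we fix a basin $I=(\alpha(s),\beta(s))$, its turnpike $a=z_\cdot(s)$, the set $K=\omega(s)$ and a compact interval $J\subset I$.

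\textbf{Step 1: proof of (i).} For $r<s<r'$ and large $T$ we have $x_T(r)<\min J$ and $x_T(r')>\max J$. So $s_T(\nu)\to s$ uniformly on $J$. Letting $T\to\infty$ in Lemma \ref{order}(a), we see that $a$ stays in the ball $Q=\{|z|\le R_J\}$, which also contains every $m^{T,\nu}_t$ with $\nu\in J$.

Suppose that (i) fails. Then there are $\varepsilon>0$, $t_k\to\infty$, $\tau_k\ge0$ and $\nu_k\in J$ such that $r_k:=s_{\tau_k+t_k}(\nu_k)$ satisfies
\[
|z_{\tau_k}(r_k)-a(\tau_k)|\ge\varepsilon .
\]
Since $r_k\to s$, we have $\tau_k\to\infty$. We pass to a subsequence and assume $r_k>s$, the other case being symmetric. We may also assume that $a(\tau_k)\to\zeta$ and $z_{\tau_k}(r_k)\to w$, so that $w>\zeta$. After replacing $(\tau_k,t_k)$ by $(\tau_k+1,t_k-1)$, we have $w\gg\zeta$ by (M1).

Fix $l$ with $a(\tau_l)\ll w$, and then $r>s$ with $z_{\tau_l}(r)\ll w$. For large $k$ we have $z_{\tau_l}(r)\le z_{\tau_k}(r_k)$. Applying $\psi_{t_k}$ gives $x_{\tau_l+t_k}(r)\le\nu_k$. Hence $\beta(s)\le x^-(r)\le\max J$, which contradicts $J\subset I$.

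\textbf{Step 2: the rest points in $K$.} In this step and the next, $K$ is not a single point. Take $C_0$ and $\gamma$ from Lemma \ref{sep} for the ball $Q$, and put $\delta=\gamma/(4C_0)$. We claim that at every rest point $e\in K$, the Perron eigenvalue $\lambda(e)$ of $DG(e)$ satisfies
\begin{equation}\label{perron}
\lambda(e)\ge3\gamma/4 .
\end{equation}

Choose $\varepsilon>0$ so that the ball $\{|z-e|\le\varepsilon\}$ does not contain $K$, and $\|DG-DG(e)\|\le\delta$ on it. The trajectory $a$ comes arbitrarily close to $e$ and afterwards leaves this ball. As $e$ is a rest point, there are arbitrarily long intervals $[\tau_0,\tau_1]$ on which $v=a-e$ satisfies $|v|\le\varepsilon=|v(\tau_1)|$. The vector $v(\tau_1)$ is not signed, since otherwise every point of $K$ would be comparable with $e$, against (M2). We apply Lemma \ref{sep}(c) with $M=DG(e)$ and $u(\tau)=e^{\lambda(e)\tau}p$, where $p\gg0$ is a Perron eigenvector. It gives
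\[
1\le C_0\exp\big((\lambda(e)-3\gamma/4)(\tau_1-\tau_0)\big),
\]
and \eqref{perron} follows.

\textbf{Step 3: proof of (ii).} Fix $\ell>0$ with $C_0\le e^{\gamma\ell/8}$. There is $\eta>0$ such that, whenever $|G(a(\tau))|\le\eta$, some rest point $e\in K$ satisfies
\begin{equation}\label{slow}
\|DG(a(\cdot))-DG(e)\|\le\delta\quad\text{on }[\tau,\tau+\ell].
\end{equation}
Indeed, suppose that $G(a(\tau_k))\to0$. Then $\tau_k\to\infty$, because $G(a)$ never vanishes. Along a subsequence, $a(\tau_k+\cdot)$ therefore converges uniformly on $[0,\ell]$ to a rest point in $K$.

Let $\nu\in J$ with $s_T(\nu)\ne s$; otherwise the left side of \eqref{turn} vanishes. Choose the sign so that $u=\pm(z_\cdot(s_T(\nu))-a)>0$, and write $\dot u=Mu$. By Step 1 there is $t_0$, independent of $T$ and $\nu$, such that $\|M-DG(a)\|\le\delta$ on $[0,T-t_0]$. For $t\in[t_0,T]$ put $\tau_0=T-t$ and $\tau_1=T-t_0$. Let $\tau_*$ be the last time in $[\tau_0,\tau_1]$ at which $|G(a)|\ge\eta$, with $\tau_*=\tau_0$ if there is none.

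If $\tau_*>\tau_0$, we apply Lemma \ref{sep}(c) on $[\tau_0,\tau_*]$ with $v=G(a)$. This vector is bounded, it is never signed by \eqref{vel}, and $|v(\tau_*)|\ge\eta$. Therefore
\begin{equation}\label{first}
|u(\tau_0)|\le Ce^{-3\gamma(\tau_*-\tau_0)/4}|u(\tau_*)| .
\end{equation}
This also holds trivially if $\tau_*=\tau_0$.

On any interval $[\tau,\tau+\ell]\subset[\tau_*,\tau_1]$, \eqref{slow} gives $\|M-DG(e)\|\le2\delta$ for some rest point $e\in K$. We apply Lemma \ref{sep}(b) with $N=DG(e)$ and $v$ the Perron solution. By \eqref{perron},
\[
|u(\tau)|\le C_0e^{-\gamma\ell/4}|u(\tau+\ell)|\le e^{-\gamma\ell/8}|u(\tau+\ell)| .
\]
Iteration gives $|u(\tau_*)|\le Ce^{-\gamma(\tau_1-\tau_*)/8}|u(\tau_1)|$. Together with \eqref{first} and $|u|\le2R_J$, this yields $|u(T-t)|\le Ce^{-\gamma t/8}$ for $t\ge t_0$. Enlarging $C$ covers $t<t_0$.

\textbf{Step 4: proof of (iii).} By (M2), the difference $v$ of two points of $K$ is not signed. Hence $|v|\le\max_iv_i-\min_iv_i\le2|\pi v|$, and $\pi$ is bi-Lipschitz on $K$. The map $\pi\circ G\circ(\pi|_K)^{-1}$ is Lipschitz on $\pi K$, so it extends to a Lipschitz vector field on $\R^n$. The map $\pi$ sends trajectories in $K$ to trajectories of this field.

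\textbf{Step 5: proof of (iv).} Let $\nu\in S$ and $s=\sup\{r:x^+(r)\le\nu\}$. This number is finite, because $s_T(\nu)$ and $s_T(\nu+1)$ are bounded in $T$. By Lemma \ref{order}(c), $x^-(r)>\nu$ for $r>s$. Thus $\alpha(s)\le\nu\le\beta(s)$, and one of these is an equality since $\nu\in S$. We treat $\nu=\beta(s)$; the other case is symmetric.

By Lemma \ref{order}(c), $x^\pm(r)\to\nu$ as $r\downarrow s$. By parts (a) and (c) of that lemma, the sets $\omega(r)$ with $r>s$ close to $s$ are uniformly bounded and ordered by $r$. As $r\downarrow s$ they therefore converge, in Hausdorff distance, to the componentwise infimum $e$ of their union. Since these sets are invariant, $e$ is a rest point, and its coordinate $0$ is $\nu$. The point $z_\tau(r)$ lies on the graph of $V(\tau,\cdot)$, so Lemma \ref{order}(b) gives
\[
\limsup_{\tau\to\infty}|(\nu,V(\tau,\nu))-e|\le C\max_{\zeta\in\omega(r)}|\zeta-e| .
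\]
Letting $r\downarrow s$ shows that $(\nu,V(\tau,\nu))\to e=:e(\nu)$. The first claim follows from \eqref{mean}.

Suppose now that $\nu$ is not an end point of a basin. Then $\alpha(s)=\beta(s)=\nu$. Given $\varepsilon\in(0,1)$, there is thus $r$ with $\nu<x^-(r)\le x^+(r)<\nu+\varepsilon$. By symmetry there is $r'$ with $\nu-\varepsilon<x^-(r')\le x^+(r')<\nu$. When $T-t$ is large, we get $r'<s_T(\nu)<r$ and hence $|\E X_t-\nu|<\varepsilon$. As $\E Y_t=V(T-t,\E X_t)$, Lemma \ref{order}(b) and the convergence of $V(\cdot,\nu)$ complete the proof.
\end{proof}

\subsection{Low dimensions and diagonal generators}

\begin{corollary}\label{low}
Assume (H1)--(H5).
\begin{itemize}
\item[(a)] If $n=1$, every $K_j$ is a point.
\item[(b)] If $n=2$, every $K_j$ contains a rest point or is a periodic orbit.
\item[(c)] If each $F^i$ depends only on $(\nu,y^i)$ and is strictly decreasing in $y^i$, every $K_j$ is a point.
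\end{itemize}
In cases (a) and (c), for all but countably many $\nu$, the mean $m^{T,\nu}_t$ converges to a rest point as $\min(t,T-t)\to\infty$.
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from (M4). For (c), let $\zeta$ maximize coordinate $0$ on $K_j$, and let $\zeta^{(i)}$ maximize coordinate $i\ge1$. Since $K_j$ is invariant, $B(\zeta)=0$ and $F^i(\zeta^{(i)})=0$. The monotonicity of $F^i$ gives $F^i(\zeta)\ge0$, with strict inequality if $\zeta_i<\zeta^{(i)}_i$. Thus $G(\zeta)\ge0$. If $G(\zeta)\ne0$, then $G(\psi_\tau\zeta)\gg0$ for $\tau\ge1$ by Lemma \ref{sep}(a), which contradicts (M2). So $\zeta$ maximizes every coordinate, and $K_j=\{\zeta\}$ by (M2). The last assertion follows from Theorem \ref{main}(i) and (iv).
\end{proof}

\subsection{Examples and comparison with earlier results}

We first give a criterion for (H5).

\begin{lemma}\label{crit}
Assume (H1)--(H3). Let $p,q\gg0$ with $p\cdot q=1$, and put $\theta=q\cdot z$ and $z^\perp=z-\theta p$. Suppose that there are $C,c>0$ such that all trajectories of $G$ satisfy
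\begin{equation}\label{split}
|\theta(\tau)|\le C(1+|\theta(T)|),\qquad|z^\perp(\tau)|\le C(1+e^{-c\tau}|z^\perp(0)|),\qquad0\le\tau\le T .
\end{equation}
Then (H5) holds. This applies if $G(z)-Mz$ is bounded, where $M$ is an irreducible Metzler matrix whose Perron eigenvalue is positive and whose other eigenvalues have negative real parts.
\end{lemma}

\begin{proof}
Let $z(\tau)=z_\tau(s_T(\nu))$. Since $H$ is nondecreasing, $z(0)$ is comparable with $(0,H(0))$. Hence $|z(0)|\le C(1+|\theta(0)|)\le C(1+|\theta(T)|)$. Coordinate $0$ of $z(T)$ is $\nu$, so
\[
p_0|\theta(T)|\le|\nu|+|z^\perp(T)|\le|\nu|+C+Ce^{-cT}|\theta(T)| .
\]
For large $T$ this bounds $\theta(T)$, and then \eqref{split} bounds the whole trajectory. For bounded $T$, the bound follows from $x_T'\ge e^{-LT}$. For the last assertion, take for $p$ and $q$ right and left Perron eigenvectors of $M$ and use variation of constants.
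\end{proof}

\noindent\textbf{Example 1.} Let $n=1$, let $\sigma$ be Lipschitz, and consider
\[
dX_t=(2\sin\E X_t-Y_t)\,dt+\sigma\,dW_t,\qquad dY_t=-(X_t-Y_t)\,dt+Z_t\,dW_t,
\]
with any terminal condition as in (H1) such that $h_1\ge0$ and $H'\ge0$. Here $G(\nu,y)=(y-2\sin\nu,\nu-y)$ has three rest points. Lemma \ref{crit} applies with $M=A$, whose eigenvalues are $(-1\pm\sqrt5)/2$. Corollary \ref{low} gives a stationary turnpike for all but countably many initial values. In contrast with the local theorems of \cite{CDB,GKM}, the data need not be close to a stationary state.

\medskip
In the next two examples we prescribe $B,F,H$. The linear coefficients may be any that satisfy (H2) with $A$ irreducible, and $b_0,f_0,h_2$ are then determined.

\medskip
\noindent\textbf{Example 2.} Let $g$ be a $C^1$ vector field on $\R^n$ with $\sup\|Dg\|<\Lambda$, and let $w$ be a bounded forward trajectory of $g$. With $\theta=\nu+\sum_iy^i$, put
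\[
B=-\Lambda\theta,\qquad F=\Lambda\theta\one+g(y-\nu\one),\qquad H(\nu)=\nu\one+w(0).
\]
All off-diagonal entries of $DG$ are positive. Since $\pi\circ G=g\circ\pi$,
\[
\E Y_t-(\E X_t)\one=w(T-t),\qquad\frac{d}{dt}\E X_t=-\Lambda\Big((n+1)\E X_t+\sum_iw^i(T-t)\Big).
\]
Hence (H5) holds. For $n=3$ one may take for $g$ the Lorenz field, cut off outside a large ball, and for $w$ a trajectory on its strange attractor \cite{Tu}. The solution is unique for every $T$, while $Y_0=\nu\one+w(T)$ moves on this attractor as $T$ varies. Thus the stationary turnpike found under the monotonicity conditions of \cite{CP,CM} has no general analogue here.

\medskip
\noindent\textbf{Example 3.} Dissipativity of $F$ in $y$ cannot replace the diagonal structure in Corollary \ref{low}(c). Let $n=3$ and
\[
B=-11\nu-125y^3,\qquad F=(\nu-y^1,\ y^1-y^2,\ y^2-y^3),
\]
where superscripts denote coordinates. The symmetric part of $\partial_yF$ is negative definite. The characteristic polynomial of $DG$ is
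\[
(\lambda-11)(\lambda+1)^3-125=(\lambda^2+4)(\lambda^2-8\lambda-34).
\]
Let $p\gg0$ be a Perron eigenvector, and let $\zeta\ne0$ lie in the real invariant plane of the eigenvalues $\pm2i$. If the graph of $H$ is $\zeta+\R p$, then the graph of $V(\tau,\cdot)$ is $\psi_\tau\zeta+\R p$. So $V$ is periodic and not constant in $\tau$. Assumption (H5) holds because $\frac{d}{dt}\E X_t+(4+\sqrt{50})\E X_t$ is bounded uniformly in $T$.

\section{A realization result}

We now show that the dynamics in different basins can be chosen independently. A finite family of trajectories is covered by repeating it periodically in $j$.

\begin{theorem}\label{real}
Let $R>0$. Let $g_j$, $j\in\mathbb Z$, be $C^1$ vector fields on $\R^n$ which, with their first derivatives, are bounded on $\{|w|\le R+1\}$ uniformly in $j$. Let $w_j$ be a forward trajectory of $g_j$ with $|w_j|\le R$. Fix a Lipschitz function $\sigma$ and linear coefficients satisfying (H2), with $A$ irreducible. Then there are $b_0,f_0,h_2$ such that (H1)--(H5) hold, the basins are indexed by $\mathbb Z$, and each turnpike $a_j$ is an affine image of $w_j$ with $\pi a_j=w_j$.
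\end{theorem}

\begin{proof}
We use the coordinates $\theta=\one\cdot z$ and $w=\pi z$. With $p=\one/(n+1)$ we have $z=\theta p+Ew$, where $E$ is linear and $E\pi=I-p\one^\top$.

Let $\hat g_j(w)$ be $g_j(w)+w$ multiplied by a fixed smooth cutoff that equals $1$ on $\{|w|\le R\}$ and is supported in $\{|w|<R+1\}$. Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. For a number $D>2$ and a function $\varphi$ to be chosen, define $G$ by
\begin{equation}\label{model}
\dot\theta=\varphi(\theta),\qquad\dot w=-w+\sum_j\chi(\theta-jD)\,\hat g_j(w).
\end{equation}
Then
\[
DG=-I+(1+\varphi'(\theta))\,p\one^\top+\Gamma(z).
\]
The matrix $\Gamma(z)$ vanishes unless $|\theta-jD|\le1$ for some $j$. Its entries are bounded by a constant $C_1\ge1$ independent of $D$ and $\varphi$.

Put $\Lambda=(n+1)C_1$. For all large $D$ there is a smooth, odd, $D$-periodic function $\varphi$ such that
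\[
\varphi(\theta)=\Lambda\theta\ \text{ on }[-1,1],\qquad\varphi>0\ \text{ on }(0,D/2),\qquad\varphi'\ge-\tfrac12 .
\]
With this choice $DG$ is bounded, and its off-diagonal entries are at least $1/(2n+2)$.

Let $r_j=(jD-\sum_iw_j^i(0))/(n+1)$. Then $r_{j+1}-r_j\ge(D-2nR)/(n+1)$. For large $D$ there is thus a smooth function $k:\R\to\R^n$ with $|k'|\le1$ and $k(r_j)=w_j(0)$ for all $j$. Put $H(\nu)=\nu\one+k(\nu)$, and define $b_0,f_0,h_2$ from $G$ and $H$ by subtracting the linear parts. Assumptions (H1)--(H4) hold. Along any trajectory, $\theta$ varies by at most $D$ and $|w(\tau)|\le e^{-\tau}|w(0)|+C$. So (H5) holds by Lemma \ref{crit}.

The coordinate $\theta$ is strictly increasing along the graph of $H$, and it equals $jD$ at the parameter $r_j$. For $s\in(r_j,r_{j+1})$, \eqref{model} shows that $\theta\to(j+\frac12)D$ and $w\to0$ along $z_\cdot(s)$. Hence $x^\pm(s)=(j+\frac12)D/(n+1)$. The basins are therefore exactly the intervals
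\[
I_j=(\alpha(r_j),\beta(r_j))=\Big(\frac{(j-\frac12)D}{n+1},\ \frac{(j+\frac12)D}{n+1}\Big).
\]
On $\{\theta=jD,\ |w|\le R\}$, the system \eqref{model} reads $\dot\theta=0$, $\dot w=g_j(w)$. Thus $a_j(\tau)=jDp+Ew_j(\tau)$.
\end{proof}

\section{Long time behaviour of related master equations}

The master equation associated with \eqref{fbsde} is
\[
\begin{aligned}
&\partial_tU+\partial_xU\,\big[b_1x+b_2\cdot U+b_0(\nu,\bar U)\big]+\tfrac12\partial_{xx}U\,|\sigma(x,U,\nu,\bar U)|^2+\partial_\nu U\,B(\nu,\bar U)\\
&\qquad+f_1x+f_2U+f_0(\nu,\bar U)=0,\qquad U(T,x,\nu)=h_1x+h_2(\nu),
\end{aligned}
\]
where $\bar U=\E[U(t,\eta,\nu)]$ for a square integrable $\eta$ with mean $\nu$. By \cite[Theorems 5.1 and 5.3]{HL}, under (H1)--(H3) its unique classical solution with bounded $\partial_xU$ and $\partial_\nu U$ is, in our notation,
\[
U^T(t,x,\nu)=P(T-t)(x-\nu)+V(T-t,\nu).
\]

The Riccati equation shows that $(1,P(\tau))$ is proportional to $e^{\tau A}(1,h_1)$. After the last $n$ coordinates are multiplied by $\epsilon$, the matrix $A$ is Metzler and irreducible, and $(1,h_1)$ is nonnegative. By the Perron--Frobenius theorem,
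\begin{equation}\label{Pinf}
P(\tau)\to P_\infty,\qquad b_1+b_2\cdot P_\infty=-\lambda_A,
\end{equation}
where $\lambda_A$ is the eigenvalue of $A$ with largest real part and $(1,P_\infty)$ is its eigenvector.

Let $\mathcal V$ be the set of locally uniform limit points of $V(\tau,\cdot)$ as $\tau\to\infty$. By \eqref{Pinf}, the limit points of $U^T(0,\cdot,\cdot)$ are the functions $P_\infty(x-\nu)+v(\nu)$ with $v\in\mathcal V$. Let $\mathbf K\subset\prod_jK_j$ be the set of limit points of $(a_j(\tau))_j$ as $\tau\to\infty$, in the product topology. If there is no basin, $\mathbf K$ is a single point.

\begin{theorem}\label{master}
Assume (H1)--(H5).
\begin{itemize}
\item[(i)] For each basin there is a continuous map $v_j:K_j\times I_j\to\R^n$ such that, if $\tau_k\to\infty$ and $a_j(\tau_k)\to\zeta$, then $V(\tau_k,\cdot)\to v_j(\zeta,\cdot)$ locally uniformly on $I_j$. For every $\nu\in I_j$, the map $v_j(\cdot,\nu)$ is injective.
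\item[(ii)] There is a homeomorphism $\Theta:\mathbf K\to\mathcal V$ which carries the product flow to time translation. That is, if $\tau_k\to\infty$ and $a_j(\tau_k)\to\zeta_j$ for all $j$, then for every $\tau\in\R$,
\[
V(\tau_k+\tau,\cdot)\to\Theta\big((\psi_\tau\zeta_j)_j\big)\quad\text{locally uniformly on }\R .
\]
\end{itemize}
\end{theorem}

The proof rests on the following lemma. It plays the role of the uniqueness of strong unstable manifolds and requires no expansion. For points with bounded backward trajectories, write $w\sim w'$ if $\psi_\tau w$ and $\psi_\tau w'$ are comparable for all $\tau\le0$ and their distance tends to $0$ as $\tau\to-\infty$.

\begin{lemma}\label{equiv}
The relation $\sim$ is an equivalence relation. Each class contains at most one point with a given coordinate $0$, and at most one point of each $K_j$.
\end{lemma}

\begin{proof}
Only transitivity is in question in the first claim. Let $w\sim\zeta\sim w'$ with the three points distinct. By (M1) we can choose constant signs so that
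\[
u(\tau)=\pm(\psi_\tau w-\psi_\tau\zeta)>0,\qquad\tilde u(\tau)=\pm(\psi_\tau w'-\psi_\tau\zeta)>0,\qquad\tau\le0 .
\]
The difference $v(\tau)=\psi_\tau w-\psi_\tau w'$ satisfies $0<|v|\le|u|+|\tilde u|$, so it tends to $0$ as $\tau\to-\infty$.

Suppose that $v(\tau_1)$ is not signed for some $\tau_1\le0$. The matrices in the equations for $u,\tilde u,v$ differ by $o(1)$ as $\tau\to-\infty$. Lemma \ref{sep}(c) gives
\[
|u(\tau_0)|+|\tilde u(\tau_0)|\le Ce^{-\gamma|\tau_0|+o(|\tau_0|)}|v(\tau_0)|\qquad\text{as }\tau_0\to-\infty,
\]
which contradicts $0<|v|\le|u|+|\tilde u|$. Hence $w\sim w'$.

By (M1), the difference of two distinct equivalent points is signed. This and (M2) give the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{master}]
Let $\nu\in I_j$, $\tau_k\to\infty$ and $a_j(\tau_k)\to\zeta$. Let $w$ be a limit point of the bounded sequence $(\nu,V(\tau_k,\nu))$. Along a subsequence, for every $t\ge0$,
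\[
m^{\tau_k,\nu}_t\to\psi_{-t}w,\qquad a_j(\tau_k-t)\to\psi_{-t}\zeta .
\]
The two points on the left lie on the ordered curve $z_{\tau_k-t}(\cdot)$, and by \eqref{turn} their distance is at most $\rho(t)$. Hence $w\sim\zeta$. By Lemma \ref{equiv}, $w$ is determined by $\zeta$ and $\nu$, and we write $w=(\nu,v_j(\zeta,\nu))$. So the whole sequence converges. The convergence is locally uniform by Lemma \ref{order}(b).

If $v_j(\zeta,\nu)=v_j(\zeta',\nu)$, then $\zeta\sim\zeta'$, so $\zeta=\zeta'$. To prove continuity, let $\zeta^l\to\zeta$ in $K_j$ and choose $\tau_l\ge l$ with
\[
|a_j(\tau_l)-\zeta^l|+|V(\tau_l,\nu)-v_j(\zeta^l,\nu)|\le1/l .
\]
Then $a_j(\tau_l)\to\zeta$, so $v_j(\zeta^l,\nu)\to v_j(\zeta,\nu)$. Joint continuity follows from Lemma \ref{order}(b). This proves (i).

Define $\Theta((\zeta_j)_j)$ to be $v_j(\zeta_j,\cdot)$ on $I_j$ and $\lim_{\tau\to\infty}V(\tau,\cdot)$ on $S$. The latter limit exists by Theorem \ref{main}(iv). Since $a_j(\tau_k+\tau)\to\psi_\tau\zeta_j$, the convergence in (ii) holds pointwise, and it is locally uniform by Lemma \ref{order}(b). A diagonal extraction shows that $\Theta$ is onto $\mathcal V$. By (i) and Lemma \ref{order}(b), $\Theta$ is injective and continuous. As $\mathbf K$ is compact, $\Theta$ is a homeomorphism.
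\end{proof}

\begin{corollary}
\begin{itemize}
\item[(a)] Assume (H1)--(H5), and assume that $n=1$ or that $F$ is as in Corollary \ref{low}(c). Then $U^T(t,x,\nu)\to P_\infty(x-\nu)+V_\infty(\nu)$ as $T-t\to\infty$, locally uniformly in $(x,\nu)$. The function $V_\infty$ is locally Lipschitz, and $B(\nu,V_\infty)V_\infty'+F(\nu,V_\infty)=0$ wherever it is differentiable.
\item[(b)] For $n=2$ there are coefficients satisfying (H1)--(H5) for which $\mathcal V$ is homeomorphic to a countably infinite product of circles.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $\mathbf K$ is a point by Corollary \ref{low}, so $V(\tau,\cdot)$ converges to a locally Lipschitz limit $V_\infty$. For $\tau'\ge0$, the map $\psi_{\tau'}$ sends the graph of $V(\tau,\cdot)$ to that of $V(\tau+\tau',\cdot)$. Hence the graph of $V_\infty$ is forward invariant, and differentiating along the flow gives the equation.

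For (b), choose numbers $\kappa_j\in[1,2]$ that are linearly independent over $\mathbb Q$. Apply Theorem \ref{real} with $g_j(w)=\kappa_j(-w^2,w^1)$ and $w_j(0)=(1,0)$. By Kronecker's theorem, $\mathbf K$ is the full product of the circles $K_j$.
\end{proof}

Finally, we return to the processes. Let $L_\sigma$ be the Lipschitz constant of $\sigma$ with respect to $(x,y)$.

\begin{theorem}
Assume (H1)--(H5).
\begin{itemize}
\item[(i)] Let $\nu\in I_j$ and $T_k\to\infty$. The solutions of \eqref{fbsde} with horizons $T_k$ converge in $\mathbb S^2\times\mathbb S^2\times\mathbb H^2$ on every bounded interval if and only if $a_j(T_k)$ converges. The possible limits are in one-to-one correspondence with the points of $K_j$. For $\nu\in S$, the solutions converge as $T\to\infty$.
\item[(ii)] Suppose also that $L_\sigma^2|(1,P_\infty)|^2<2\lambda_A$, and let $J$ and $\rho$ be as in \eqref{turn}. Then any two solutions with the same horizon $T$ and initial values in $J$ satisfy, for $0\le t\le T$ and with $Z,Z'$ given by \eqref{rep},
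\[
\E\big[|X_t-X_t'|^2+|Y_t-Y_t'|^2+|Z_t-Z_t'|^2\big]\le C\rho(t)^2+C\int_0^te^{-c(t-r)}\rho(r)^2\,dr .
\]
The right side tends to $0$ as $t\to\infty$, exponentially fast if $\rho$ is as in Theorem \ref{main}(ii).
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{rep}, $\xi_0=0$ and
\begin{equation}\label{xi}
d\xi_t=\big(b_1+b_2\cdot P(T-t)\big)\xi_t\,dt+\sigma\big(m_t+(1,P(T-t))\xi_t,\,m_t\big)\,dW_t .
\end{equation}
Suppose that $V(T_k,\nu)$ converges. By \eqref{mean} and \eqref{Pinf}, $m^{T_k,\nu}$ and $P(T_k-\cdot)$ converge locally uniformly. The standard stability estimate for the Lipschitz equation \eqref{xi} and formula \eqref{rep} then give convergence of the solutions, to a limit determined by $\lim_kV(T_k,\nu)$. The converse holds because $Y_0=V(T,\nu)$. Now (i) follows from Theorem \ref{master}(i) and Theorem \ref{main}(iv).

For (ii), put $\phi(t)=\E|\xi_t-\xi_t'|^2$. By \eqref{turn}, $|m_t-m_t'|\le2\rho(t)$. For $\varepsilon>0$, It\^o's formula and Young's inequality give
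\[
\dot\phi(t)\le\Big[2\big(b_1+b_2\cdot P(T-t)\big)+(1+\varepsilon)L_\sigma^2|(1,P(T-t))|^2\Big]\phi(t)+C_\varepsilon\rho(t)^2 .
\]
The bracket is bounded. If $\varepsilon$ is small, then by \eqref{Pinf} it is at most $-c<0$ as soon as $T-t$ exceeds a fixed constant. Gronwall's inequality gives $\phi(t)\le C\int_0^te^{-c(t-r)}\rho(r)^2dr$, and \eqref{rep} yields the estimate.
\end{proof}

\end{document}
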